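# Can the Switching-Rate Be Tuned Online?

Claude

*Autonomous unpublished manuscript*

## Outline

`Learn-`α [Monteleoni and Jaakkola, 2003] competes with the best switching-rate by mixing many `Fixed-share` algorithms whose rates never change. We ask whether a `Fixed-share` algorithm can compete by changing its own rate as it goes.

- **Deterministic tuning fails.** Every rule has linear regret. As the number of experts n grows, the best rule is no better in the worst case than a constant rate.
- **Tuning does not save a single grid point.** For n ≥ 3, no m deterministic self-tuning copies can match any given m+1 distinct positive rates. For large n, they gain at most a constant factor over the a priori discretization.
- **Randomized tuning works, at a price.** Its minimax regret over T rounds is Θ(min{T, √(T log n)}), against ½ log T + O(1) for mixing. A new algorithm, `Tune-`α, attains this rate.

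## Online Learning Framework

- There are $n\ge2$ experts and a known horizon $T$. Expert $i$ has loss $L(i,t)\in[0,\infty]$ in round $t$. We write $x_t(i)=e^{-L(i,t)}$ and assume $x_t\neq0$.
- An algorithm with weights $p_t$ suffers log-loss $-\log(p_t\cdot x_t)$ and forms the posterior $v_t(i)\propto p_t(i)x_t(i)$. After an infinite loss, $v_t$ may be any distribution on the support of $x_t$.
- A **tuner** starts from uniform $p_1$. After round $t$ it picks $\alpha_t\in[0,1]$ and sets
$$p_{t+1}=\rho(\alpha_t)\,v_t+\frac{1-\rho(\alpha_t)}{n}\mathbf 1,\qquad \rho(\alpha)=1-\frac{n\alpha}{n-1}.$$
  - The choice may depend on all of $x_1,\dots,x_t$, with no limit on computation or memory.
  - A randomized tuner may also toss coins. It faces a sequence fixed in advance.
  - The constant choice $\alpha_t\equiv\theta$ is `Fixed-share(`θ`)` [Herbster and Warmuth, 1998].
- The cumulative loss of `Fixed-share(`θ`)` is $L_T(\theta)$, and $\alpha^*$ minimizes it over $[0,1]$. A tuner $A$ has cumulative loss $L_T^A$ and regret $L_T^A-L_T(\alpha^*)$.
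- Rescaling $x_t$ changes no regret, so we allow any nonzero $x_t\ge0$. Up to scale, all such vectors arise from fixed experts: let the outcome $y$ lie in the simplex, and give expert $i$ density $ny_i$ relative to the uniform law.

## Related Work

- Mixing over the rate:
  - [Vovk, 1999] integrates it out.
  - `Learn-`α has regret $\frac12\log T+O(1)$. Its grid of $m$ rates always contains one with regret $O(T/m^2)$ [Monteleoni and Jaakkola, 2003].
  - [de Rooij and van Erven, 2009] make the grid explicit and refine it over time.
- Varying the rate within one run:
  - Schedules are analyzed against sequences of experts in [Cesa-Bianchi et al., 2012] and [Koolen and de Rooij, 2013], and history-dependent controllers in [Hu, 2026].
  - Recursive maximum likelihood [LeGland and Mevel, 1997] and online EM [Cappé, 2011] feed a running estimate into one filter. Applied to α, they are deterministic tuners.
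  - [Devaine et al., 2013] follow the best of many parallel runs, without a guarantee. That rule is not a tuner in our sense.
- Gaps between plug-in and mixture prediction:
  - In one-parameter exponential families, the gap is in the constant before $\log T$ [Grünwald and Kotłowski, 2010].
  - In logistic regression, it is in the dependence on the comparator's norm [Hazan et al., 2014], [Foster et al., 2018].
- `Tune-`α borrows the lazy sampling of [Geulen et al., 2010] and the tree of exponential-weights learners used in algorithmic chaining [Cesa-Bianchi et al., 2017].

## Our Motivation

- The lower bound of Monteleoni and Jaakkola concerns a rate that is held constant. It leaves open whether their hierarchy is needed once the rate may move. We know of no earlier lower bound against $\alpha^*$ that is specific to tuners.
- There are two reasons to expect tuning to work.
  - The loss in round $t+1$ is exp-concave in $\alpha_t$.
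  - If every round singles out one expert, the estimator of [Krichevsky and Trofimov, 1981] is a deterministic tuner with regret $\frac12\log T+O(1)$.
- The obstacle is that evidence about a switch can arrive late. A mixture can then revise its view of past rates, while a tuner has already used them.

## Technique for Regret Bounds

Let $\Theta_\alpha$ have diagonal entries $1-\alpha$ and off-diagonal entries $\alpha/(n-1)$. On a block of rounds $s+1,\dots,t$, a run has loss $-\log W$, where
$$W=\sum_{i_{s+1},\dots,i_t}p_{s+1}(i_{s+1})\prod_{u=s+1}^{t}x_u(i_u)\prod_{u=s+1}^{t-1}\Theta_{\alpha_u}(i_u,i_{u+1}).\tag{1}$$
Here the $\alpha_u$ are the rates actually chosen. We call $\log W$ the run's *gain* on the block.

For an interval $I=[\theta_0,\theta_1]$, put $a_I=\theta_1/(1+|I|)$. This point lies in $I$.

**Lemma 1:** *Let two runs start a block of $k$ rounds from weights $p$ and $p'\le e^Sp$.*

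*(a) If they use the same rates, the loss of the first exceeds that of the second by at most $S$.*

*(b) If the first uses $a_I$ and the second uses $\theta\in I$, the excess is at most $S+(k-1)\log(1+|I|)$.*

**Proof:** Compare (1) term by term. For (b), use $\theta\le(1+|I|)a_I$ and $1-\theta\le(1+|I|)(1-a_I)$. □

A round is *blank* if $x_t=\mathbf 1$. It *reveals* expert $i$ if $x_t$ is supported on $i$, after which all runs have the same posterior. Inside a block, $a_s$ denotes the rate chosen just before its $s$-th round.

The main tool for the lower bounds is a random block on which every constant rate is exactly optimal among tuners.

**Lemma 2 (neutral block):** *Let $n\ge3$ and $r=1/(10n)$. For each $\xi\in\{\pm1\}$ and each angle $\omega$, there is a two-round block whose first round depends only on $\xi$, with the following property. A run entering it with posterior concentrated on expert 1 has*
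$$W=|1+\beta e^{\mathrm i\omega}|^2+(\beta'-\beta)(2\cos\omega-\xi+\beta),\qquad \beta=r\rho(a_1),\quad\beta'=r\rho(a_2).\tag{2}$$
*If $\xi$ is uniform and $\omega$ has conditional density $(1+\xi\cos\omega)/2\pi$, then $E\log W\le0$ for every tuner, with equality for every constant rate.*

Proofs not given next to their statements appear under Proof Details.

## Lower Bounds on Regret of Deterministic Tuning

**Theorem 1:** *Let $n\ge3$, $T\ge2$, $0\le\theta_0<\theta_1\le1$ and $\gamma_n=\frac{\sqrt n-1}{\sqrt n+1}$. For every deterministic tuner $A$ there is a sequence with*
$$L_T^A-\min\{L_T(\theta_0),L_T(\theta_1)\}\ \ge\ (T-1)\log(1-\theta_0+\gamma_n\theta_1).$$

By Lemma 1, a constant rate has regret at most $(T-1)\log(1-\theta_0+\theta_1)$ against all of $[\theta_0,\theta_1]$. So on every interval, the per-round benefit of tuning vanishes as $n\to\infty$.

**Proof:** Let $\epsilon=n^{-1/2}$, and let $f_t$ alternate between experts 2 and 3. For $t<T$, set
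$$x_t(1)=\frac{\epsilon}{p_t(1)},\qquad x_t(f_t)=\frac{1-\epsilon}{p_t(f_t)},$$
with all other entries zero. The tuner loses nothing, and its posterior is $(\epsilon,1-\epsilon)$ on $(1,f_t)$. Hence
$$p_{t+1}(f_{t+1})=\frac{\alpha_t}{n-1},\qquad p_{t+1}(1)=\epsilon(1-b_t),\qquad b_t=\frac{\alpha_t\sqrt n}{\sqrt n+1}.$$
If some $\alpha_t=0$, reveal $f_s$ in every round $s>t$. Then $L_T^A=\infty$ while $L_T(\theta_1)<\infty$.

Otherwise, in round $T$ reveal either $i=1$ or $i=f_T$, with $x_T(i)=1/p_T(i)$. Then $L_T^A=0$. In (1), keep only the constant path in the first case and only the path $(f_t)$ in the second. This gives, respectively,
$$e^{-L_T(\theta_0)}\ge\prod_{t<T}\frac{1-\theta_0}{1-b_t},\qquad e^{-L_T(\theta_1)}\ge\prod_{t<T}\frac{\gamma_n\theta_1}{b_t}.$$
By the AM–GM inequality, we may replace every $b_t$ by the mean $\bar b$. One of $(1-\theta_0)/(1-\bar b)$ and $\gamma_n\theta_1/\bar b$ is at least $1-\theta_0+\gamma_n\theta_1$. □

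Linear regret needs neither large losses nor many experts.

**Theorem 2:** *Fix $n\ge2$, $\epsilon>0$ and distinct $\theta_0,\theta_1\in(0,1)$. There is $c>0$ such that, for all large $T$, every deterministic tuner satisfies $L_T^A-\min_iL_T(\theta_i)\ge cT$ on some sequence with all losses in $[0,\epsilon]$.*

## Lower Bounds for Adaptive Discretization

Now let the $m$ α-experts of `Learn-`α be deterministic tuners $A_1,\dots,A_m$, so that the grid moves with the data. The tuners may cooperate. The top-level loss is
$$-\log\frac1m\sum_je^{-L_T^{A_j}}\ \ge\ \min_jL_T^{A_j},$$
so it suffices to defeat all $m$ tuners on one sequence.

With $m$ tuners one can trivially match $m$ given rates. One more rate is already too many.

**Theorem 3:** *Fix $n\ge3$ and distinct $\theta_0,\dots,\theta_m\in(0,1]$. There is $c>0$ such that, for all large $T$ and any $m$ deterministic tuners, some sequence has*
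$$\min_jL_T^{A_j}-\min_iL_T(\theta_i)\ \ge\ cT.$$
*For the equally spaced grid from $1/4$ to $3/4$, one can take $c=n^{-O(m)}$.*

**Theorem 4:** *Fix $m$. For all large $n$ and $T$, and any $m$ deterministic tuners, some sequence has*
$$\min_jL_T^{A_j}-L_T(\alpha^*)\ \ge\ \frac{T}{3(m+1)^2}.$$

Thus, among guarantees independent of $n$, the a priori grid is within a constant factor of the best moving grid.

## A Lower Bound on Regret of Randomized Tuning

**Theorem 5:** *(a) There is an absolute $c>0$ such that, for $n\ge2$ and $T\ge3$, every randomized tuner has a sequence with*
$$E L_T^A-L_T(\alpha^*)\ \ge\ c\min\{T,\sqrt{T\log n}\}.$$
*(b) Fix $n\ge3$ and distinct $\theta_0,\theta_1\in(0,1]$. Every randomized tuner has worst-case expected regret $\Omega(\sqrt{T/\log T})$ against these two rates alone.*

## Regret-Optimal Tuning of α

A tuner can restart from uniform weights by choosing $\alpha_t=1-1/n$. By Lemma 1(a), it can therefore start imitating any `Fixed-share(`θ`)` at a cost of $\log n$. Algorithm `Tune-`α uses a tree of intervals to decide when this cost is worth paying.

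**Parameters.**

- Scale $x_t$ so that $\max_ix_t(i)=1$. Let $\ell_t(\theta)\ge0$ be the loss of `Fixed-share(`θ`)` in round $t$.
- Put
$$\sigma_j=\log(2^{j+1}n),\qquad T_j=2^{-j}T,\qquad R_j=\sqrt{\sigma_jT_j},\qquad \eta_j=\frac1{3R_j}.$$
- Let $J$ be the largest $j\ge0$ with $4^j\le T/\sigma_0$, or 0 if there is none.
- The nodes are the closed dyadic intervals of $[0,1]$ of depth at most $J$. A *boundary* node is one that contains 0 or 1.
- Put $S_I=\sigma_h$, where $h$ is the depth of the deepest boundary node containing $I$.

**Algorithm `Tune-`α.**

- Before each round, every node $I$ issues a pair $(K,\phi)$, consisting of a node $K\subseteq I$ and a fee $\phi\ge0$. The *cost* of this pair in round $t$ is $\ell_t(a_K)+\phi$.
- A leaf always issues $(I,0)$.
- An internal node $I$ of depth $j$ has three options: $(I,0)$ and the pairs issued by its two children. For an option $c$ with costs $b^c_t$, define
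$$Z_t^c=\sum_{s\le t}\big(b_s^c-\ell_s(a_I)+2^{-j}\big),\qquad M^c_t=\max_{0\le s\le t}Z^c_s,\qquad z^c_t=M^c_t-M^c_{t-1}.$$
  - The node draws $c_1$ uniformly, using its own independent coins.
  - It keeps $c_{t+1}=c_t$ with probability $\exp(-\eta_jz_t^{c_t})$. Otherwise it redraws from $w_{t+1}(c)\propto\exp(-\eta_jM_t^c)$.
  - It issues the pair of option $c_t$. If $t>1$ and $c_t\ne c_{t-1}$, it replaces that pair's fee by $S_I$.
- Let $K_t$ be the node issued by the root for round $t$. The tuner sets $\alpha_t=a_{K_t}$ if $K_{t+1}=K_t$, and $\alpha_t=1-1/n$ otherwise.

The time per round is $O(n\sqrt T)$.

## Upper Bound on Regret of `Tune-`α

**Theorem 6:** *On every sequence, `Tune-`α has expected regret at most $360\sqrt{T\log(2n)}$.*

The constant rate $1/2$ has regret at most $T\log2$. Together with Theorem 5, this determines the minimax rate.

**Corollary:** *Uniformly in $n\ge2$ and $T\ge3$, the minimax expected regret of randomized tuners is $\Theta(\min\{T,\sqrt{T\log n}\})$.*

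## Summary and Future Work

- For fixed $n$, learning the switching-rate costs order $T$ by deterministic tuning, order $\sqrt T$ by randomized tuning, and $O(\log T)$ by mixing.
- The regret of `Learn-`α is independent of $n$. No tuner, even a randomized one, has a sublinear bound with that property.
- Two questions remain open.
  - For fixed $n\ge3$, we place the per-round regret of $m$ tuners only between $n^{-O(m)}$ and $O(m^{-2})$.
  - We do not know whether Theorem 3 holds for $n=2$ and $m\ge2$.
- The lower bounds concern control of α alone. They do not cover copying weights between α-experts or changing the distribution to which weight is shared.

## Proof Details

Except in Theorem 2, each sequence below starts by revealing expert 1, continues with as many blocks as fit, and is padded with blank rounds.

### Proof of Lemma 2

Let the two rounds be $\mathbf 1+g$ and $\mathbf 1+h$, where $g$ and $h$ each sum to zero. Put $s=\frac1n\sum_ig_ih_i$ and $\rho_k=\rho(a_k)$. Applying the update twice gives
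$$W=1+g_1\rho_1+s\rho_2+\big((1+g_1)h_1-s\big)\rho_1\rho_2 .$$
This equals (2) if
$$g_1=r\xi,\qquad s=r(2\cos\omega-\xi),\qquad h_1=\frac{s+r^2}{1+g_1}.$$
These values are attained by
$$g=\Big(g_1,\tfrac{1-g_1}2,\tfrac{-1-g_1}2,0,\dots\Big),\qquad h=\Big(h_1,\,y-\tfrac{h_1}2,\,-y-\tfrac{h_1}2,\,0,\dots\Big),\qquad y=ns-\tfrac32g_1h_1 .$$
All entries are below $0.6$ in absolute value, so both rounds are valid.

Write $W_\beta=|1+\beta e^{\mathrm i\omega}|^2$. The Poisson kernel gives
$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos k\omega}{W_\beta}\,d\omega=\frac{(-\beta)^k}{1-\beta^2}\qquad(k\ge0).$$
Also
$$(1+\xi\cos\omega)(2\cos\omega-\xi+\beta)=\beta+(1+\xi\beta)\cos\omega+\xi\cos2\omega .$$
Since $\beta-(1+\xi\beta)\beta+\xi\beta^2=0$, we get $E[W/W_\beta\mid\xi]=1$, however $\beta'$ depends on $\xi$. By Jensen's inequality, $E\log W\le E\log W_\beta$.

Finally, $\beta$ is chosen before $\xi$, and $\omega$ is marginally uniform. So $E\log W_\beta=0$ by the mean value property. A constant rate has $W=W_\beta$. □

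### Restarting the neutral block

Follow the neutral block by $D$ blank rounds. Then reveal a uniformly random expert $i$, with $x(i)=n$, and relabel it as expert 1. A run with weights $p$ gains $\log(np(i))$ in that round.

- For any tuner, this gain is at most $np(i)-1$, which is bounded and has mean zero.
- For a constant rate $\theta\in(0,1]$, we have $|np(i)-1|\le n|\rho(\theta)|^D$. Here $|\rho(\theta)|<1$, because $n\ge3$.

### Proof of Theorem 3

We perturb the law of $\omega$ so that the fixed rates, on average, benefit more than any tuner does.

Once $\xi$ is drawn, both rates of tuner $j$ are known. By (2), its factor $W_j$ is a positive affine function of $\cos\omega$. Hence $W_j=C_j|1+b_je^{\mathrm i\omega}|^2$ for some $C_j>0$ and $b_j\in(-1,1)$. With $\lambda=4^{-m-2}(2m+4)^{-3}$, define
$$P(b)=\lambda(1-b^2)^2\prod_{j=1}^m(b-b_j)^2=\sum_kP_kb^k,\qquad \psi(\omega)=\sum_{k\ge1}(-1)^{k-1}kP_k\cos k\omega .$$
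Draw $\omega$ from the density $(1+\xi\cos\omega+\psi(\omega))/2\pi$.

*This is a density.* The function $\psi$ has mean zero. Since $P'(\pm1)=0$, both $\psi$ and $\psi'$ vanish at $0$ and $\pi$. Moreover $|\psi''|\le\sum_kk^3|P_k|\le1/4$. At circular distance $d$ from the zero of $1+\xi\cos\omega$, we therefore have
$$|\psi|\le d^2/8\le1-\cos d=1+\xi\cos\omega .$$

*Effect on the gains.* The expansion $\log|1+be^{\mathrm i\omega}|^2=2\sum_{k\ge1}(-1)^{k-1}b^k\cos(k\omega)/k$ yields
$$\frac1{2\pi}\int_0^{2\pi}\psi(\omega)\log|1+be^{\mathrm i\omega}|^2\,d\omega=P(b)-P(0).$$
So, given $\xi$, the perturbation changes each tuner's expected gain by $-P(0)$. It changes that of $\theta_i$ by $P(\beta_i)-P(0)$, where $\beta_i=r\rho(\theta_i)$.

The polynomial $\Pi(b)=\prod_j(b-b_j)$ is monic of degree $m$. Lagrange interpolation gives $\sum_i\Pi(\beta_i)\prod_{k\ne i}(\beta_i-\beta_k)^{-1}=1$. Thus, wherever the $b_j$ lie,
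$$\frac1{m+1}\sum_iP(\beta_i)\ \ge\ c_0:=\frac{\lambda(1-r^2)^2}{m+1}\Big(\sum_i\prod_{k\ne i}|\beta_i-\beta_k|^{-1}\Big)^{-2}.$$
By Lemma 2, the average gain of the fixed rates exceeds each tuner's gain by at least $c_0$ in expectation.

*Repetition.* Choose $D$ so that the restart costs each fixed rate at most $c_0/2$. In every block, the advantage over tuner $j$ is then at least a bounded random variable whose conditional mean is at least $c_0/2$.

Apply Azuma's inequality and a union bound over $j$. For large $N$, with positive probability, all $m$ advantages exceed $Nc_0/4$ after $N$ blocks. The best fixed rate does at least as well as the average, so $c=c_0/(8(D+3))$ works.

For the equally spaced grid, the $\beta_i$ have spacing $d\ge1/(20nm)$. The sum in $c_0$ equals $2^m/(m!\,d^m)\le(40en)^m$, and $D=O(\log(n/c_0))$ suffices. □

### Proof of Theorem 5(b)

Use independent, unperturbed neutral blocks. Take $D=O(\log T)$ so that each restart costs each fixed rate at most $1/T$. There are $N=\Omega(T/\log T)$ blocks, and the tuner's expected total gain on them is at most zero.

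Rate $\theta_i$ gains at least $G_i-1$, where $G_i=\sum_{k\le N}\log|1+\beta_ie^{\mathrm i\omega_k}|^2$ has mean zero. The difference $G_0-G_1$ is a sum of bounded, centered, nondegenerate i.i.d. terms. Hence
$$E\max\{G_0,G_1\}=\tfrac12E|G_0-G_1|=\Omega(\sqrt N).$$
The sequence is independent of the tuner's coins, so some fixed sequence attains the bound. □

### The two-path block

Let $n\ge3$, $B\ge2$, $\kappa\ge0$ and $q=\sqrt{n-1}$. The block starts from posterior concentrated on expert 1 and has $B+1$ rounds.

- In round $s\le B$, set $x(1)=1$ and $x(f_s)=(n-1)y_s$, with zeros elsewhere. As before, $f_s$ alternates between 2 and 3.
- Take $y_1=q$, $y_B=q\kappa$, and $y_s=1$ otherwise.
- Round $B+1$ reveals expert 1, with $x(1)=1$.

A tuner chooses $a_1,\dots,a_B$ before it sees $\kappa$.

Define the *weight* of a path as its contribution to $W$ with the factors $a_s$ and $1-a_s$ removed. Each excursion from expert 1, over rounds $s,\dots,s'$, contributes a factor $q^{-2}y_s\cdots y_{s'}$. So the constant path has weight 1, and the full excursion has weight $\kappa$. Every other path has weight at most $\max\{1,\kappa\}/q$, and therefore
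$$\text{total weight of the other paths}\ \le\ 2^B\max\{1,\kappa\}/q.\tag{3}$$

### Proof of Theorem 4

Take $\kappa=e^{-B\tau}$ with $|\tau|\le R$. The constants $R$ and $B$ are fixed below. Put
$$F_\tau(a)=\log\max\{1-a,e^{-\tau}a\}\ \ge\ -R-\log2 .$$
Suppose $q\ge(2e^R)^{2B}$, so that the bound in (3) is at most $e^{BF_\tau(a)}$ for every $a$.

- By AM–GM, a tuner whose first $B$ rates have mean $\bar a$ gains at most $BF_\tau(\bar a)+\log3$.
- A constant rate $\theta$ with log-odds in $[-R,R]$ gains at least $BF_\tau(\theta)-\log(1+e^R)$.

*The law of $\tau$.* In terms of the log-odds $u=\log\frac a{1-a}$,
$$F_\tau(a)=(u-\tau)_+-G(u),\qquad G(u)=\log(1+e^u).$$
Place knots at $\pm R$ and at the log-odds of those means $\bar a_j$ that fall between. Let $H$ interpolate $G$ linearly between the knots, with slope 0 left of $-R$ and slope 1 right of $R$.

The right derivative of $H$ is a distribution function on $[-R,R]$. Draw $\tau$ from it. Then
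$$EF_\tau(a)=H(u)-G(u)-G(-R).$$
This is nonpositive at the knots and outside $[-R,R]$. So $EF_\tau(\bar a_j)\le0$ for every tuner $j$.

*The fixed rates.* Average over $\theta=\sin^2\varphi$, with $\varphi$ uniform on the interval $\Phi\subset(0,\pi/2)$ where $|u|\le R$. Between adjacent knots,
$$H-G=\text{const}+s\log\theta+(1-s)\log(1-\theta)$$
for some $s\in(0,1)$. This vanishes at both knots, and its second derivative in $\varphi$ is
$$-\frac{2s}{\sin^2\varphi}-\frac{2(1-s)}{\cos^2\varphi}\le-2 .$$
Its integral over a cell of length $d$ is thus at least $d^3/6$. There are at most $m+1$ cells, so the average of $EF_\tau(\theta)$ is at least
$$\frac{|\Phi|^2}{6(m+1)^2}-G(-R).$$
As $R\to\infty$, this tends to $\pi^2/(24(m+1)^2)$. Fix $R$ so that it exceeds $0.4/(m+1)^2$.

Next fix $B$ so large that the expected advantage per round, after the two additive constants above, exceeds $0.38/(m+1)^2$. Since $F_\tau$ is bounded, Azuma's inequality and a union bound finish the proof as in Theorem 3. □

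### Proof of Theorem 5(a)

First suppose $n>64^2$ and $T\ge4$. Take
$$B=\min\{\lfloor\log_{64}(n-1)\rfloor,\,T-2\},\qquad \Lambda=2^B\ge4 .$$
Then $q\ge\Lambda^3$, so the bound in (3) is at most $1/\Lambda$ whenever $\kappa\le\Lambda$.

Rate 0 has $W=1$. For rate 1, $W$ is continuous in $\kappa$, at most $1/\Lambda$ at $\kappa=0$, and at least $\Lambda$ at $\kappa=\Lambda$. Choose $\kappa_\pm\in[0,\Lambda]$ for which it equals $\Lambda^{\pm1}$. In each block, use $\kappa_\xi$ for a fresh uniform sign $\xi$.

Group the paths by their pattern of switches. The pattern with no switch has weight 1, and the pattern with $B+1$ switches has weight $\Lambda^\xi$. Every other pattern has weight at most $1/\Lambda$. Put
$$\pi_0=\prod_{s\le B}(1-a_s),\qquad \pi_1=\prod_{s\le B}a_s,\qquad \pi_*=1-\pi_0-\pi_1 .$$
These do not depend on $\xi$. Whatever the last rate is, $W_\xi\le\pi_0+\Lambda^\xi\pi_1+\pi_*/\Lambda$. Multiplying the two bounds and subtracting from $(\pi_0+\pi_1+\pi_*)^2=1$ gives
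$$1-W_+W_-\ \ge\ \tfrac12\pi_*-\Lambda\pi_0\pi_1 .$$

Pair each of the $\Lambda-2$ non-constant patterns of length $B$ with its complement. The probabilities in each pair have product $\pi_0\pi_1$, so $\pi_*\ge(\Lambda-2)\sqrt{\pi_0\pi_1}$. Also $\sqrt{\pi_0\pi_1}\le1/\Lambda$. Hence $W_+W_-\le1$, and the tuner's expected gain is at most zero.

Over $N=\lfloor(T-1)/(B+1)\rfloor$ blocks, the better of the rates 0 and 1 has expected gain
$$E\Big(\sum_{k\le N}\xi_k\Big)_+\log\Lambda=\Omega(B\sqrt N)=\Omega(\sqrt{TB}).$$

In the remaining cases it suffices to prove $\Omega(\sqrt T)$. Use the round $x=(1,(n-1)^24^\xi,0,\dots)$, and then reveal expert 1 with $x(1)=1$. Here
$$W_\xi=(1-a_1)(1-a_2)+4^\xi a_1a_2\le\max\{1-a_1,4^\xi a_1\}.$$
Again $W_+W_-\le1$, and the same argument applies. □

### Proof of Theorem 6

Lemma 1 gives, for the leaf $I$ containing $\alpha^*$,
$$L_T(a_I)-L_T(\alpha^*)\le T_J\le2R_0.\tag{4}$$
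This settles the case $J=0$. For $J\ge1$ and $j\le J$, the definitions give
$$\sigma_J\le R_j\le T_j,\qquad R_{j+1}\le\tfrac{\sqrt3}{2}R_j,\qquad \sigma_j\ge2\log2>1 .$$

**Step 1: costs dominate the loss.** If $S_I=\sigma_h$, then $\min\{a_I,1-a_I\}\ge2^{-h-1}$. For a boundary node, this follows from the formula for $a_I$. Any other node lies inside $[2^{-h-1},1-2^{-h-1}]$.

So all weights of `Fixed-share` at rate $a_I$ are at least $e^{-S_I}$. By Lemma 1, for $\theta\in I$,
$$\ell_t(a_I)\le S_I,\qquad \sum_{s<u\le t}\big(\ell_u(\theta)-\ell_u(a_I)+|I|\big)\ge-S_I.\tag{5}$$

The number $S_I$ is nondecreasing down the tree. Induction from the leaves gives two facts about the pair $(K,\phi)$ issued by $I$.

- Always $\phi\le S_K$, so the cost is at most $2S_K$.
- If $K$ differs from the previous round's node, then $\phi\ge S_I$.

Let $C_I$ be the total cost of the pairs issued by $I$. Each restart costs the tuner at most $\log n$ and comes with a fee of at least $\sigma_0$. Hence the tuner's loss is at most $C_{[0,1]}$.

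**Step 2: running maxima.** Fix an internal node $I$ of depth $j$ and an option $c$. Cut $(s,t]$ into stretches on which the option's node $K$ is constant, and apply (5) to each with $\theta=a_K$. Every stretch but the first opens with a fee of at least $S_I$. Thus $Z_t^c\ge Z_s^c-S_I$, and so
$$M^c_t-S_I\le Z^c_t\le M^c_t,\qquad b_t^c-2S_I\le z_t^c\le b^c_t+1.\tag{6}$$

**Step 3: first moment.** Write $z_t^I=z_t^{c_t}$, and put
$$U_I=E\sum_tz_t^I,\qquad V_I=E\sum_t(z_t^I)^2 .$$
Given the coins of the proper descendants of $I$, all $z_t^c$ are fixed. By induction, $c_t$ then has law $w_t$: the retained mass $w_t(c)e^{-\eta_jz^c_t}$ and the redrawn mass are both proportional to $w_{t+1}(c)$.

The usual exponential-weights argument, using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$U_I\le EM_T^c+\frac{\log3}{\eta_j}+\frac{\eta_j}2V_I\qquad\text{for each option }c.\tag{7}$$
We have $z_t^c\le2\sigma_J+1\le1/\eta_j$, so $\eta_jV_I\le U_I$. The option $(I,0)$ has $M_T^c=T_j$. Therefore
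$$U_I\le2T_j+6R_j\log3\le9T_j .$$

**Step 4: second moment.** The bound $z_t^I\le3\sigma_J$ alone would leave a factor $\sqrt{\log T}$ in the regret. We avoid it by charging large values to deep boundary nodes. We claim that, for $k\ge j$,
$$(z^I_t-4\sigma_k)_+\le\sum_{I'}z_t^{I'},\tag{8}$$
where $I'$ ranges over the internal boundary nodes of depth $k$. There are at most two of these.

Suppose $z_t^I>4\sigma_k$. Let the option chosen at $I$ have pair $(K,\phi)$ and cost $b$. Since $z_t^I\le2S_K+1$, we have $S_K>\sigma_k$. So the chain of current choices from $I$ to $K$ passes through a boundary node $I'\ne K$ of depth $k$.

The option chosen at $I'$ has the same node $K$. The fee $\phi$ is either that option's fee or was set at depth at most $k$. That option therefore costs at least $b-\sigma_k$. By (6),
$$z_t^{I'}\ge b-3\sigma_k\ge z^I_t-4\sigma_k ,$$
which proves (8).

For $z\ge0$,
$$z^2=2\int_0^\infty(z-y)_+\,dy\le8\sigma_jz+8\log2\sum_{k\ge j}(z-4\sigma_k)_+ .$$
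With (8) and Step 3, this gives
$$V_I\le72\sigma_jT_j+288\,T_j\log2\le216R_j^2 .$$

**Step 5: descending the tree.** Let $N_I$ count the changes of option at $I$. Then $EN_I\le\eta_jU_I$.

Each change adds at most $S_I$ in fees. By (6), replacing the increments of $Z$ by those of $M$ on the following stretch adds at most another $S_I$. The first stretch needs no correction, since $Z_0^c=M_0^c$. Hence
$$C_I-L_T(a_I)+T_j\le\sum_tz_t^I+2S_IN_I .$$
For either child $c$, (6) also gives $M_T^c\le C_c-L_T(a_I)+T_j+S_I$. Combining these with (7),
$$EC_I-EC_c\le S_I+\frac{\log3}{\eta_j}+\frac{\eta_j}2V_I+2S_I\eta_jU_I\le(1+3.3+36+6)R_j\le47R_j .$$
Sum along the path from the root to the leaf containing $\alpha^*$, and add (4). The expected regret is at most
$$\frac{47R_0}{1-\sqrt3/2}+2R_0<360R_0 .\qquad\square$$

### Proof of Theorem 2

Write a distribution as $(\mathbf 1+d)/n$, and call $d$ its *deviation*, measured in the maximum norm. The share step multiplies $d$ by $\rho(\alpha)\in[-1,1]$. Put
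$$\rho_i=\rho(\theta_i)\in(-1,1),\qquad \bar\rho=\frac{\rho_0+\rho_1}2,\qquad \Delta=\frac{(\rho_0-\rho_1)^2}4,\qquad e=(1,-1,0,\dots).$$
A *cancelling* round has $x(i)=1/(1+d_i)$, where $d$ is the tuner's deviation. In it, the tuner gains zero and its posterior becomes uniform.

Fix a small $\tau>0$, and let $0<h<\tau$. Each block starts with the tuner uniform and with both fixed rates at deviation at most $h^2$. All error terms below are uniform over tuners.

1. Play $\mathbf 1+he$. All gains are $O(h^2)$. After sharing, the tuner has deviation $\rho he$ for the $\rho$ it chose. Rate $\theta_i$ has deviation $\rho_ihe+O(h^2)$.

2. If $|\rho-\bar\rho|<\Delta/2$, play a cancelling round. All gains are again $O(h^2)$. After sharing, the tuner has deviation zero, and $\theta_i$ has deviation $\rho_i(\rho_i-\rho)he+O(h^2)$. The two coefficients average to $\Delta+\bar\rho(\bar\rho-\rho)\ge\Delta/2$.

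3. Whether or not step 2 was played, the average deviation of the fixed rates minus the tuner's is now $\mu he+O(h^2)$, with $|\mu|\ge\Delta/2$. Play $\mathbf 1+\operatorname{sign}(\mu)\tau e$. The average gain of the fixed rates exceeds the tuner's by at least $\tau\Delta h/n-O(h^2)$.

4. Choose $D$ with $n\max_i|\rho_i|^D\le h^2$. Play $D$ blank rounds, a cancelling round, and $D$ more blank rounds. By Jensen's inequality, $\frac1n\sum_i(1+d_i)^{-1}\ge1$, so each fixed rate gains at least $\log(1-h^2)$. The starting conditions now hold again.

For small $h$, each block gives an advantage of at least $\tau\Delta h/(2n)$ in at most $2D+4$ rounds. The tuner's deviation stays $O(\tau)$, so every $x_t(i)$ is $1+O(\tau)$. For small $\tau$, rescaling puts all losses in $[0,\epsilon]$. □

## Comparison of Bounds

| Learner | Worst-case regret to $\alpha^*$ | Source |
|---|---|---|
| Constant rate $1/2$ | at most $(T-1)\log2$ | Monteleoni and Jaakkola |
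| Any deterministic tuner, $n\ge3$ | at least $(T-1)\big(\log2-\log(1+n^{-1/2})\big)$ | Theorem 1 |
| Best of $m$ a priori rates | $O(T/m^2)$ | Monteleoni and Jaakkola |
| Best of $m$ deterministic tuners, $n$ and $T$ large | at least $T/(3(m+1)^2)$ | Theorem 4 |
| Optimal randomized tuner | $\Theta(\min\{T,\sqrt{T\log n}\})$ | Theorems 5 and 6 |
| `Learn-`α | $\frac12\log T+O(1)$ | Monteleoni and Jaakkola |

Applying [Geulen et al., 2010] directly to the grid of `Learn-`α also gives a randomized tuner. With $O(\sqrt T)$ options and losses of size $O(\log(nT))$, the resulting bound is $O(\log(nT)\sqrt{T\log T})$. Theorem 6 removes every factor of $\log T$ and has the optimal dependence on $n$.
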